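# A no-free-lunch theorem for unstable LPV systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rácz, Gonzalez, Petreczky, Benczúr and Daróczy proved a time-independent PAC bound for stable continuous-time linear parameter-varying (LPV) systems, and conjectured that such a bound requires some form of stability. We prove the conjecture and identify the form. For the truncated absolute loss, a class with infinitely many distinct unstable irreducible factors cannot be learned uniformly in the time horizon, even from noise-free binary labels. If the output map is unknown, the same holds unless the class has finite gain modulo the span of finitely many fixed systems. For compact classes without marginal factors this condition is also sufficient. The worst-case generalization gap on $N$ samples is then either $O(1/\sqrt N)$ or equal to the trivial value 1 for every $N$.

## I. Introduction

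LPV systems are linear control systems whose matrices depend on a measured scheduling signal. Rácz et al. [1] showed that sufficiently stable LPV systems with bounded weighted $H_2$ norm have generalization gap $O(1/\sqrt N)$ on $N$ trajectories, whatever their length $T$. They conjectured that no such bound can hold without some form of stability.

For the absolute loss this is immediate, since unbounded outputs give unbounded losses. For a bounded loss it has to be made precise: a single unstable system has a time-independent bound by Hoeffding's inequality. The question is how much instability a class can contain.

**Contribution.** We show that the unstable dynamics must be known in advance, up to a finite-dimensional choice.

1. Any class with a time-independent bound has only finitely many unstable factors, the LPV analogues of unstable poles.
2. If the output map is unknown, every member must be a linear combination of finitely many fixed systems plus a system of finite gain.
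3. For compact classes without marginal factors, the second condition gives the rate $1/\sqrt N$.

The lower bounds apply to every learning algorithm and assume no regularity of the parametrization.

**Related work.** Length-independent bounds under stability were obtained for deep and selective state-space models in [2], [3]. The closest lower bound is in [3], where the Rademacher complexity of a class of unstable selective models is shown to grow exponentially with $T$. It concerns untruncated outputs, so it does not preclude learning with a bounded loss. The dimension bounds in [4], [5] concern particular families of time-invariant systems. The papers [6], [7] relate the input-output behaviour of one system to the stability of its minimal realization.

Our costless subspaces are related to controllability with vanishing energy [8]. We borrow the construction of a matrix with a dominant eigenvalue from the theory of random matrix products [9]. Our counting argument adapts the usual one for highest weight modules.

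**Significance and novelty.** The lower bounds apply to arbitrary classes satisfying the stated conditions. For time-invariant systems the joint outputs of several models form a convex set, and a separation argument suffices. For LPV systems they form a union of ellipsoids, each of which may have only one long axis. The main step, Lemma VI.2, shows that if the ellipsoids have few long axes, then the scheduling signal can turn these axes in many directions.

**Structure of the paper.** Sections II–IV fix the setting. Section V states the theorem and Section VI proves it. Section VII gives examples showing that its side conditions are needed.

## II. LPV systems

We consider systems with scalar output,

$$
\Sigma:\quad \dot x=A(p)x+B(p)u,\qquad x(0)=0,\qquad y=C(p)x .
$$

Here $A(p)=A_0+\sum_{i=1}^{n_p}p_iA_i$, the matrices $B(p)$ and $C(p)$ have the same form, and $p(t)\in\mathbb P=[-1,1]^{n_p}$. The dimensions of $u$ and $p$ are fixed. The *order* of $\Sigma$ is the dimension of $x$. Signals are piecewise continuous, and $p$ may jump at the final time.

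Fix $L_u>0$. An *experiment* is a triple $w=(T,u,p)$ with $\|u\|_{L^2[0,T]}\le L_u$, and $y_\Sigma(w)$ is the output at time $T$. A linear combination of functions $y_\Sigma$ has *finite gain* if it is bounded over all experiments.

A *schedule* $q$ is a scheduling signal on an interval $[0,|q|)$. Let $\Phi_q$ be its transition matrix, which is invertible. Let $E_q$ be the ellipsoid, possibly degenerate, of states reached under $q$ with $\|u\|_{L^2}\le1$. We write $qq'$ for $q'$ followed by $q$. Setting the input to zero on one of the two pieces gives

$$
\Phi_{qq'}=\Phi_q\Phi_{q'},\qquad E_q\cup\Phi_qE_{q'}\subseteq E_{qq'}. \tag{1}
$$

A subspace is *invariant* if all $A_i$, or equivalently all $\Phi_q$, preserve it. A system is *minimal* if the sets $E_q$ span the state space and the rows $C(a)\Phi_q$, $a\in\mathbb P$, span its dual. Restricting to the reachable span and factoring out the unobservable states gives a minimal system with the same outputs.

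## III. Learning problem and generalization

We use the loss $\ell(y,y')=\min\{1,|y-y'|\}$, which meets the Lipschitz assumption of [1]. Let $\mathcal D$ be a distribution of pairs $(w,y)$, where $w$ is an experiment of length $T$ and $y$ is a real label. The true risk is $\mathcal L(\Sigma)=\mathbb E\,\ell(y_\Sigma(w),y)$. The empirical risk $\mathcal L_N^S(\Sigma)$ is the average loss on a sample $S\sim\mathcal D^N$. For a class $\mathcal E$ put

$$
\Gamma_N(\mathcal E)=\sup_{T,\mathcal D}\ \mathbb E_S\sup_{\Sigma\in\mathcal E}\big(\mathcal L(\Sigma)-\mathcal L_N^S(\Sigma)\big)\le1 .
$$

The inner supremum is the *generalization gap*. By the bounded differences inequality, it is at most $\Gamma_N+\sqrt{\log(1/\delta)/(2N)}$ with probability at least $1-\delta$. Thus a time-independent PAC bound tending to zero exists exactly when $\Gamma_N\to0$.

We call $\mathcal E$ *unlearnable* if for every $N$ and $\epsilon>0$ there is a horizon $T$ with the following properties.

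- **(U1)** For some $\mathcal D$, the gap is at least $1-\epsilon$ almost surely.
- **(U2)** Every learning algorithm, even one predicting outside $\mathcal E$, has expected true risk at least $(1-\epsilon)/2$ for some $\mathcal D$ whose labels are the exact outputs of a member of $\mathcal E$.

An unlearnable class has $\Gamma_N=1$ for all $N$.

## IV. Technical preliminaries and assumptions

In a suitable basis, $A_0,\dots,A_{n_p}$ are block triangular and each tuple of diagonal blocks has no nontrivial invariant subspace. These tuples are the *factors* of the system. By the Jordan–Hölder theorem they are unique up to order and simultaneous similarity. For a time-invariant system they correspond to real eigenvalues and conjugate pairs.

The exponent of a system or a factor is

$$
\chi=\lim_{t\to\infty}\frac1t\log\sup_{|q|=t}\|\Phi_q\|.
$$

A factor is *unstable* if $\chi>0$ and *marginal* if $\chi=0$. The number $e^\chi$ is the joint spectral radius of the bounded set $\{\Phi_q:|q|=1\}$. Two standard facts therefore apply [10]. First, the exponent of a system is the largest exponent of its factors. Second, $\chi>0$ if and only if some $\Phi_q$ has spectral radius greater than 1. In particular, $\chi>0$ is an open condition on the matrices.

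We measure the instability of a class by two numbers, either of which may be infinite.

- $\nu(\mathcal E)$ is the number of non-similar unstable factors in the minimal realizations of its members.
- $\kappa(\mathcal E)$ is the dimension of $\operatorname{span}\{y_\Sigma:\Sigma\in\mathcal E\}$ modulo its elements of finite gain.

**Assumption IV.1.** Each of the following is used only where it is named.

- **Unknown readout.** For each member, replacing $C(p)$ by any constant row of small enough norm gives another member.
- **Unknown scale.** For each member, multiplying $C(p)$ by any $c\in(0,1]$ gives another member.
- **Hyperbolicity.** The class is a compact set of matrix tuples of one order, and no member has a marginal factor.

**Discussion on the assumptions.** The first two hold when a class is defined by arbitrary constraints on $(A,B)$ and a norm bound on $C$. The third allows both stable and unstable factors.

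We say that $\mathcal E$ *shatters* $w_1,\dots,w_k$ *at level* $b$ if for every $\beta\in\{0,1\}^k$ some member satisfies $y_\Sigma(w_i)=b+\beta_i$ for all $i$. The next two lemmas use standard learning theory and are proved in the appendices.

**Lemma IV.2.** If $\mathcal E$ shatters $k$ experiments at level $b$, then (U1) and (U2) hold with $\epsilon=N/k$ and labels in $\{b,b+1\}$. This is the case with $k=\lfloor\log_2r\rfloor$ if there are $r$ members such that every vector in $\{b,b+1\}^r$ is their joint output in some experiment.

**Lemma IV.3.** Suppose that $y_\Sigma\in\mathcal F_1+\mathcal F_2$ for all $\Sigma\in\mathcal E$. Let $\mathcal F_1$ have pseudo-dimension at most $k$. Let $\mathcal F_2$ be bounded by $M$ and have Rademacher complexity at most $c/\sqrt N$ on any $N$ experiments. Then, with an absolute constant $K_0$,

$$
\Gamma_N(\mathcal E)\le K_0\,\frac{(M+1)\sqrt k+c}{\sqrt N}.
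$$

## V. Main result

**Theorem V.1 (Main result).** Let $\mathcal E$ be any set of LPV systems.

- **(a)** If $\nu(\mathcal E)=\infty$, then $\mathcal E$ is unlearnable, with labels in $\{0,1\}$.
- **(b)** If $\kappa(\mathcal E)=\infty$ and the readout is unknown, then $\mathcal E$ is unlearnable, with labels in $\{0,1\}$.
- **(c)** If $\kappa(\mathcal E)=\infty$, the scale is unknown and the order is bounded, then $\mathcal E$ is unlearnable.
- **(d)** If $\kappa(\mathcal E)<\infty$ and $\mathcal E$ is hyperbolic, then $\Gamma_N(\mathcal E)=O(1/\sqrt N)$.

**Corollary V.2.** For a hyperbolic class with unknown readout or unknown scale, exactly one of the following holds:

$$
\kappa<\infty\ \text{ and }\ \Gamma_N=O(1/\sqrt N),
\qquad\text{or}\qquad
\kappa=\infty\ \text{ and }\ \Gamma_N=1\ \text{ for all }N.
$$

With unknown readout, this remains true if the labels are restricted to $[0,1]$.

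**How far the bound of [1] extends.** Let $\mathcal E_0$ satisfy the stability assumption of [1], with weighted $H_2$ norms at most $c_{\mathcal E_0}$. Put $M=L_u(n_p+1)c_{\mathcal E_0}$. It is shown in [1] that the outputs of $\mathcal E_0$ are bounded by $M$ and have Rademacher complexity at most $M/\sqrt N$. By Lemma IV.3, we may add arbitrary linear combinations of $k\ge1$ fixed systems, however unstable, and retain $\Gamma_N=O((M+1)\sqrt{k/N})$. Parts (b) and (c) rule out an infinite-dimensional unstable part.

**Finite values of $\nu$ and $\kappa$.** Suppose the order is at most $n$. The proof then shatters $\lfloor\log_2r\rfloor$ experiments, where

$$
r\ge\frac{\nu}{n}\quad\text{in (a)},\qquad
r\ge\frac1{2n}\Big(\frac{\kappa}{n_p+1}\Big)^{1/(2n-1)}\quad\text{in (b) and (c)}.
$$

For fixed $n$ and $n_p$, the sample size must therefore grow at least like $\log\nu$ or $\log\kappa$, respectively. The order $\log\nu$ is optimal, since a class of $\nu$ distinct scalar unstable systems has $\Gamma_N\le\sqrt{\log\nu/(2N)}$.

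## VI. Proof of Theorem V.1

In Steps 1–4 we drive members $\Sigma_1,\dots,\Sigma_m$ by the same signals. The symbols $A_i$, $C(a)$, $\Phi_q$ and $E_q$ then refer to the stacked system on $X=X_1\oplus\dots\oplus X_m$. The matrix $C(a)$ is block diagonal with one row per block. A superscript $j$ denotes the $j$th block, and $\mathbb B$ is the unit ball of $X$.

### Step 1: Proof of (a)

Choose $m$ members, and pass to minimal realizations, so that each $\Sigma_j$ has an unstable factor absent from $\Sigma_1,\dots,\Sigma_{j-1}$. We show that every vector in $\mathbb R^m$ is a joint output.

Let $R$ be the span of all $E_q$. It is invariant and projects onto each $X_j$. Choose $q_*$ maximizing the dimension of $R'=\operatorname{span}E_{q_*}$. By (1) and maximality, $\Phi_{q_*}E_q\subseteq R'$ for every $q$. Hence $\Phi_{q_*}R\subseteq R'\subseteq R$, and so

$$
E_{q_*}\text{ is a neighbourhood of }0\text{ in }R. \tag{2}
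$$

Let $R_j=\{x\in R:x_1=\dots=x_{j-1}=0\}$, and let $Y_j$ be its projection to $X_j$. Then $X_j/Y_j$ is a quotient of $R/R_j$, which embeds in $X_1\oplus\dots\oplus X_{j-1}$. These maps commute with the dynamics. The new unstable factor of $\Sigma_j$ is therefore a factor of $Y_j$.

It follows that the rows $z$ for which $z\Phi_q^j|_{Y_j}$ is bounded in $q$ form a proper subspace $Z_j$ of $X_j^*$. We have $Z_j\Phi_q^j\subseteq Z_j$, with equality by dimension. By observability, not every $C^j(a)$ lies in $Z_j$. A finite union of proper affine subspaces cannot cover $\mathbb P$, so some $a\in\mathbb P$ satisfies $C^j(a)\notin Z_j$ for all $j$. Then $C^j(a)\Phi_q^j\notin Z_j$ for all $j$ and $q$.

Starting from the empty schedule $q_0$, we can thus choose $q_l=q_{l-1}q_l'q_*$ with

$$
\big\|C^j(a)\Phi^j_{q_{l-1}q_l'}|_{Y_j}\big\|\ge l\qquad\text{for }j\equiv l\pmod m .
$$

The set $K=\bigcup_lC(a)E_{q_l}$ is symmetric and convex, because the union is increasing.

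Let $c\in\mathbb R^m$ have last nonzero entry $c_j$. For $x\in R_j$ we have $c^TC(a)\Phi_qx=c_jC^j(a)\Phi_q^jx_j$. By (1) and (2), $c^T$ is unbounded on $K$. This holds for every $c\ne0$, so $K=\mathbb R^m$ by separation. Scaling the input by $L_u$ and applying Lemma IV.2 proves (a).

### Step 2: States reached with vanishing energy

Call a subspace $V\subseteq X$ *costless* if each bounded subset of $V$ lies in some $E_q$. Every point of $V$ can then be reached with arbitrarily small energy. By (1), every $\Phi_qV$ is also costless.

Let $\sigma_k(q)$ be the $k$th longest semi-axis of $E_q$, with $\sigma_k=0$ for $k>\dim X$. Assume that $\bigcup_qE_q$ is unbounded. Let $d\ge1$ be the largest index for which $\sigma_d$ is unbounded, and put $M=\sup_q\sigma_{d+1}(q)<\infty$.

**Lemma VI.1.** There are a costless subspace $U$ of dimension $d$ and schedules $q_l$ such that every costless subspace $V$ of dimension $d$ satisfies

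$$
E_q\subseteq\Phi_qV+M\mathbb B\quad\text{for all }q, \tag{3}
$$

$$
\Phi_{q_l}V\to U\quad\text{in the Grassmannian}. \tag{4}
$$

**Proof.** Let $L_q$ be the span of the $d$ longest axes of $E_q$. Then

$$
L_q\cap\sigma_d(q)\mathbb B\subseteq E_q\subseteq L_q+M\mathbb B .
$$

By (1), $\sigma_d(qq')\ge\sigma_d(q')/\|\Phi_q^{-1}\|$. We can therefore choose $q_l=q_{l-1}q_l'$ with $\sigma_d(q_l)\to\infty$. Pass to a subsequence along which $L_{q_l}\to U$.

The set $K=\bigcup_lE_{q_l}$ is symmetric and convex, and $U\subseteq\overline K$. Since $0$ is in the relative interior of $K$, we get $U=\frac12U\subseteq K$. A bounded subset of $U$ lies in the convex hull of finitely many points of $U$, and hence in one $E_{q_l}$. So $U$ is costless.

Now fix $V$, $q$ and $\Lambda>0$. For a suitable $q'$, the ellipsoid $E_{qq'}$ contains both $E_q$ and the ball of radius $\Lambda$ in $\Phi_qV$. Unit vectors of $\Phi_qV$ are then within $M/\Lambda$ of $L_{qq'}$. Both spaces have dimension $d$, so $L_{qq'}\to\Phi_qV$ as $\Lambda\to\infty$. Taking the limit in $E_q\subseteq L_{qq'}+M\mathbb B$ gives (3).

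By (3), unit vectors of $L_{q_l}$ are within $M/\sigma_d(q_l)$ of $\Phi_{q_l}V$. This gives (4). ∎

### Step 3: Counting directions

Let $W_j\subseteq X_j$ be the common kernel of the rows that are bounded on $\bigcup_qE_q^j$, the set of states of $\Sigma_j$ reachable with unit energy. By (1), $W_j$ is invariant. Every costless subspace lies in $W=\bigoplus_jW_j$. Let $\mathfrak g$ be the Lie algebra generated by $A_0,\dots,A_{n_p}$. Its elements are block diagonal.

**Lemma VI.2.** Suppose that no nontrivial linear combination of $y_{\Sigma_1},\dots,y_{\Sigma_m}$ has finite gain, and that $\dim W_j\le n$ for all $j$. Then there are a costless subspace $V$, a vector $v\in V$ and a linear space $\mathfrak n\subseteq\mathfrak g$ of nilpotent matrices such that

$$
\dim(V+\mathfrak nv)\ge\Delta:=\Big(\frac m{n_p+1}\Big)^{1/(2n-1)} .
$$

**Proof.** *An attracting subspace.* Let $\omega\in\bigwedge^dX$ be the exterior product of a basis of $U$. Let $\Omega$ be the span of all $\Phi_q\omega$, an invariant subspace. Along a subsequence, the restrictions of $\Phi_{q_l}$ to $\Omega$, divided by their norms, converge to an operator $\pi\ne0$.

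Applying (4) to $\Phi_qU$ gives $\pi\Phi_q\omega\in\mathbb R\omega$ for all $q$. So $\pi$ has range $\mathbb R\omega$. Choose $q$ with $\pi\Phi_q\omega\ne0$. Then $\pi\Phi_q$ has rank one, and $\omega$ is an eigenvector with nonzero eigenvalue.

Put $g=\Phi_{q_l}\Phi_q$ for a large $l$. By continuity, $g|_\Omega$ has a simple real eigenvalue $\mu$ of strictly largest modulus, whose spectral projection does not annihilate $\omega$. Thus $\mu^{-k}g^k\omega$ converges to an eigenvector $\omega_0\ne0$. This vector represents the subspace $U_0=\lim_kg^kU\subseteq W$. Each $g^kU$ is costless, so (3) passes to the limit:

$$
E_q\subseteq\Phi_qU_0+M\mathbb B\quad\text{for all }q. \tag{5}
$$

Let $Y$ be the smallest invariant subspace containing $U_0$. If $c^TC_i$ vanishes on $Y$ for $i=0,\dots,n_p$, then $\sum_jc_jy_{\Sigma_j}$ has finite gain by (5), so $c=0$. Therefore

$$
m\le(n_p+1)\dim Y. \tag{6}
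$$

*Contracted elements of $\mathfrak g$.* Conjugation by a transition matrix preserves $\mathfrak g$, since it is the flow of $\dot\xi=[A(p),\xi]$. Put

$$
\mathfrak h=\{\xi\in\mathfrak g:\xi U_0\subseteq U_0\},\qquad
\mathfrak n=\{\xi\in\mathfrak g:g^k\xi g^{-k}\to0\}.
$$

Elements of $\mathfrak n$ are nilpotent, because conjugation preserves eigenvalues.

The algebra $\mathfrak g$ acts on $\Omega$ by the Leibniz rule. The map $\xi\mapsto\xi\omega_0$ from $\mathfrak g$ to $\Omega/\mathbb R\omega_0$ has kernel $\mathfrak h$. It intertwines conjugation by $g$ with $\mu^{-1}g$, which has spectral radius less than 1 on this quotient. So $\mathfrak h$ contains the spectral subspace of the conjugation map for eigenvalues of modulus at least 1. The complementary spectral subspace is $\mathfrak n$, and hence

$$
\mathfrak g=\mathfrak n+\mathfrak h .
$$

Next, any product of $n$ elements of $\mathfrak n$ vanishes on $W$. To see this, put $\gamma(x)=\lim_k\|g^kx\|^{1/k}$ for nonzero $x\in W_j$. This is the modulus of an eigenvalue of $g|_{W_j}$, so it is positive and takes at most $n$ values. For $\xi\in\mathfrak n$ we have $g^k\xi x=(g^k\xi g^{-k})g^kx$, and the first factor decays exponentially. Thus either $\xi x=0$ or $\gamma(\xi x)<\gamma(x)$. There cannot be $n$ successive strict decreases.

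*The dimension of $Y$.* Choose $\xi_1,\dots,\xi_s\in\mathfrak n$ forming a basis of a complement of the subalgebra $\mathfrak h$. By the Poincaré–Birkhoff–Witt theorem, $Y$ is the sum of the spaces $\xi_1^{k_1}\cdots\xi_s^{k_s}U_0$. Only monomials of total degree less than $n$ contribute, so

$$
\dim Y\le d(s+1)^{n-1}.
$$

Let $D=\max_{v\in U_0}\dim(U_0+\mathfrak nv)$. If $v_1,\dots,v_d$ is a basis of $U_0$, the map $\xi\mapsto(\xi v_i\bmod U_0)_{i\le d}$ is injective on the span of $\xi_1,\dots,\xi_s$. Hence $s\le d(D-d)$. This gives $s+1\le D^2$ and $\dim Y\le D^{2n-1}$. By (6), $D\ge\Delta$.

Finally, rank is lower semicontinuous. For large $k$, the costless subspace $V=g^kU$ therefore contains a vector $v$ with $\dim(V+\mathfrak nv)\ge D$. ∎

### Step 4: Proof of (b) and (c)

Let $G$ be the connected matrix Lie group with Lie algebra $\mathfrak g$, with its intrinsic topology. Krener's theorem [11] states that a family of smooth vector fields whose Lie brackets span the tangent space has a reachable set with nonempty interior. Hence the transition matrices of piecewise constant schedules contain a nonempty open subset $\mathcal S$ of $G$.

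We use the following observation. Let $V$ be costless, $v\in V$ and $h\in\mathcal S$. Let $Z$ be block diagonal with one row per block, and suppose $Zh$ has rank at least $r$ on $V+\mathfrak nv$. Select $r$ rows $Z_J$ for which this rank is $r$. The map

$$
\mathcal S\times V\to\mathbb R^r,\qquad(h',v')\mapsto Z_Jh'v' \tag{7}
$$

is a submersion at $(h,v)$, since its derivative has range $Z_Jh(V+\mathfrak gv)$. Its image contains a neighbourhood of $Z_Jhv$ and is closed under multiplication by real scalars. Since $h'V$ is costless, every point of the image is a joint output of the selected systems with readouts $Z_J$.

**Part (b).** First suppose that $\dim W_1$ is unbounded as $\Sigma_1$ ranges over $\mathcal E$. Apply Lemma VI.1 with $m=1$. By (3), a row vanishing on every $\Phi_qU$ is bounded on the reachable states. So these subspaces span $W_1$.

We can therefore find $k=\dim W_1$ independent states $x^1,\dots,x^k$ all of whose multiples are reached in experiments. For large $\Lambda$ and every $\beta\in\{0,1\}^k$, the equations $z\Lambda x^i=\beta_i$ have a solution $z$ small enough to be an admissible readout. Thus $\mathcal E$ shatters $k$ experiments at level 0, and $k$ is arbitrarily large.

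Otherwise these dimensions are bounded by some $n$. Since $\kappa=\infty$, Lemma VI.2 applies with $m$ arbitrarily large. If $\dim V\ge\Delta/2$, replace $v$ by $0$ and put $L=V$. If not, put $L=\mathfrak nv$. In both cases

$$
L\subseteq W,\qquad\dim L\ge\Delta/2,\qquad L\cap\bigoplus_j\mathbb Rv_j=\{0\},
$$

where $v_j$ is the $j$th block of $v$. The last property holds because a nilpotent matrix has no nonzero eigenvalue.

Fix $h\in\mathcal S$. For each $j$ choose $n$ rows whose common kernel in $W_j$ is $\mathbb R(hv)_j$, scaled to be admissible readouts of $\Sigma_j$. They form $n$ block diagonal matrices that annihilate $hv$ and are jointly injective on $hL$. One of them, $Z$, has rank $r\ge\Delta/(2n)$ on $hL$. The image of (7) contains a neighbourhood of $0$, so it is all of $\mathbb R^r$. Lemma IV.2 proves (b).

**Part (c).** Let $n$ bound the order. Apply Lemma VI.2 to minimal realizations, with $m$ arbitrarily large.

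By observability, for each $j$ there are $n$ pairs $(a_i,h_i)\in\mathbb R^{n_p}\times G$ such that the rows $C^j(a_i)h_i^j$ span $X_j^*$. This condition is the nonvanishing of an analytic function on the connected manifold $(\mathbb R^{n_p}\times G)^n$, so it holds on an open dense set. We can therefore satisfy it for all $j$ at once with $a_i\in\mathbb P$ and $h_i\in\mathcal S$.

The matrices $C(a_i)h_i$ are then jointly injective on $X$. One of them has rank $r\ge\Delta/n$ on $V+\mathfrak nv$. Use (7) with $Z=C(a_i)$, which amounts to setting $p(T)=a_i$.

Choose an interior point $\zeta$ of the image with no zero coordinate. After replacing $\zeta$ by $-\zeta$ if needed, $r'\ge r/2$ of its coordinates are positive. Keep only those systems, and multiply the output of the $j$th by $(\min_i\zeta_i)/\zeta_j\in(0,1]$, with the minimum taken over the retained coordinates. The joint outputs of these members of $\mathcal E$ contain a cone with $(1,\dots,1)$ in its interior. This cone contains $\{b,b+1\}^{r'}$ for large $b$. Lemma IV.2 proves (c).

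### Step 5: Proof of (d)

Choose members $\Sigma_1,\dots,\Sigma_\kappa$ whose outputs form a basis modulo finite gain. For $\Sigma\in\mathcal E$ and a unit vector $c\in\mathbb R^{\kappa+1}$, let $(A_i,B_i,C_i)$ be the parallel connection with output

$$
f=c_0y_\Sigma+\sum_{j=1}^\kappa c_jy_{\Sigma_j}.
$$

Let $\mathcal Q$ be the set of tuples $(\Sigma,c,O,R,Q)$ with the following properties.

- The subspaces $O\subseteq R$ are invariant, $\operatorname{im}B_i\subseteq R$ and $C_iO=0$ for all $i$.
- The columns of $Q$ form an orthonormal basis of $R\cap O^\perp$.
- The reduced system $(Q^TA_iQ,Q^TB_i,C_iQ)$, which also has output $f$, satisfies $\chi\le0$. For order zero we set $\chi=-\infty$.

These conditions are closed, so $\mathcal Q$ is compact.

Every $\Sigma\in\mathcal E$ occurs in some tuple. Indeed, choose $c$ so that $f$ has finite gain, and choose $O,R$ so that the reduced system is minimal. For this system, $C(a)\Phi_{q'}\Phi_qx$ is bounded over all $a,q',q$ and $x\in E_{q_*}$. By (2) and observability, $\Phi_q$ is bounded, so $\chi\le0$.

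The factors of every reduced system are factors of members of $\mathcal E$. None is marginal, so $\chi<0$ throughout $\mathcal Q$. Equivalently, $\sup_{|q|=t}\|\Phi_q\|<1$ for some $t$, and this inequality persists under small perturbations. Compactness gives constants $K,\lambda>0$ such that

$$
\|\Phi_q\|\le Ke^{-\lambda|q|}\quad\text{for all reduced systems and all }q .
$$

In particular, $f$ has finite gain for every tuple. By the choice of $\Sigma_1,\dots,\Sigma_\kappa$, this forces $c_0\ne0$. Hence $|c_0|$ is bounded below on $\mathcal Q$.

By variation of constants, the transition matrices of two reduced systems of equal order differ by at most $K^2|q|e^{-\lambda|q|}\max_a\|A(a)-\tilde A(a)\|$. So the functions $f/c_0$ are bounded and Lipschitz in finitely many bounded parameters, uniformly over experiments. Dudley's entropy integral bounds their Rademacher complexity by $O(1/\sqrt N)$.

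Each $y_\Sigma$ differs from such a function by an element of $\operatorname{span}\{y_{\Sigma_j}\}$, which has pseudo-dimension $\kappa$. Lemma IV.3 completes the proof. ∎

## VII. Examples

In all examples $u$ and $p$ are scalar. A scalar parameter $\theta$ ranges over $[1,2]$.

**The family used in [1].** Its matrices are

$$
A(p)=\begin{bmatrix}-1/\theta_1&\theta_2p\\1&-1/\theta_1\end{bmatrix},\qquad
B=\begin{bmatrix}\theta_3\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix}.
$$

For $\theta_2\theta_3\ne0$ the system is minimal and has a single factor. The traces of $A_0$ and $A_0A_1$ determine $(\theta_1,\theta_2)$. The factor is unstable if $|\theta_2|\theta_1^2>1$, as a constant schedule shows. By (a), any parameter set containing infinitely many such pairs is unlearnable, however small its diameter.

**A known unstable pole driving an unknown stable one.** Fix $0\le\varepsilon\le1/2$ and consider

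$$
\dot x_1=x_1+u,\qquad\dot x_2=-\theta x_2+(1+\varepsilon p)x_1,\qquad y=cx_2 .
$$

Here $\nu=1$. Since $|x_1(T-\tau)-e^{-\tau}x_1(T)|\le L_u$, we have

$$
x_2(T)=x_1(T)\phi_\theta+f_\theta,\qquad
\phi_\theta=\int_0^Te^{-(\theta+1)\tau}\big(1+\varepsilon p(T-\tau)\big)\,d\tau,
$$

with $|f_\theta|,|\partial_\theta f_\theta|\le2L_u$.

For $\varepsilon=0$, the difference $x_2-x_1/(\theta+1)$ is bounded, so $\kappa=1$. For $\varepsilon>0$, linear independence of exponentials lets us choose $p$ so that any given nontrivial combination of the $\phi_\theta$ has a nonzero limit as $T\to\infty$. Since $x_1(T)$ is unbounded, $\kappa=\infty$. With $c\in[0,1]$, Corollary V.2 gives

$$
\Gamma_N=O(1/\sqrt N)\ \text{ if }\varepsilon=0,\qquad\Gamma_N=1\ \text{ if }\varepsilon>0 .
$$

Thus an arbitrarily weak dependence on the scheduling signal destroys learnability.

This example also shows that (c) needs the unknown scale. If $c=1$ is fixed, then $x_1(T)\phi_\theta$ is monotone in $\theta$ for each experiment, so these functions have pseudo-dimension 1. Lemma IV.3 gives $\Gamma_N=O(1/\sqrt N)$, although $\kappa=\infty$.

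Nor can the labels in (c) be restricted to $[0,1]$. The function $\phi_\theta$ is bounded away from zero for $T\ge1$, and $x_1(T)$ is bounded for $T\le1$. For such labels we can therefore truncate $cx_1(T)$ at a fixed level without changing the loss. The truncated term has pseudo-dimension 1, and the remaining dependence on $(c,\theta)$ is bounded and Lipschitz. The covering numbers are polynomial, so the expected gap is $O(1/\sqrt N)$.

**Bounded order is needed in (c).** For even $k\ge2$ and $c\in(0,1]$ consider

$$
\dot x_0=x_0+u,\qquad\dot x_j=(1-2j)x_j+jp\,x_{j-1}\quad(1\le j\le k),\qquad y=cx_k .
$$

Put $\psi_\tau=\int_0^\tau e^{-2s}p(T-s)\,ds$, so that $|\psi_\tau|\le1/2$. Then

$$
y=c\int_0^Te^\tau\psi_\tau^k\,u(T-\tau)\,d\tau=c\,x_0(T)\psi_T^k+cf_k,\qquad|f_k|\le k2^{-k}L_u .
$$

Constant schedules show that $\kappa=\infty$. Each inequality $c\,x_0(T)\psi_T^k>t$ is trivial or defines a half-plane in $(\log c,k)$, so the first terms have finite pseudo-dimension. The remainders have Rademacher complexity at most $L_u\sum_kk2^{-k}/\sqrt N$. Lemma IV.3 gives $\Gamma_N=O(1/\sqrt N)$.

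**Finite gain cannot be replaced by exponential stability.** Put $\rho=(1+p)/2$ and consider $\dot x=\rho(u-\theta x)$, $y=cx$, $|c|\le1$. Since $\rho^2\le\rho$, the Cauchy–Schwarz inequality bounds $x(T)$ and $\partial_\theta x(T)$ by $L_u$. Hence $\Gamma_N=O(1/\sqrt N)$. Yet no nontrivial combination of members with distinct $\theta$ is exponentially stable, because $p=-1$ freezes its output.

**Both parts of hyperbolicity are needed in (d).** Let $L_u=2$ and consider the compact class with complex state

$$
\dot z=\rho(u-z)+i\theta(1-\rho)z,\qquad y=\operatorname{Re}z .
$$

Its factors are marginal. Since $\frac d{dt}|z|^2\le u^2/2$, we have $\kappa=0$. Steering to $z=1$ with $p=1$ and then holding $p=-1$ for time $t$ gives $y=\cos\theta t$. By Kronecker's theorem, the joint outputs of $r$ members with rationally independent $\theta$ approximate every vector in $\{0,1\}^r$. The proof of (U1) tolerates arbitrarily small errors, so $\Gamma_N=1$.

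For compactness, take $\dot x=u-\theta x$, $y=cx$, $c\in\mathbb R$. Again $\kappa=0$. For $c=1$ the joint outputs of members with distinct $\theta$ fill a neighbourhood of $0$. Taking $c$ large and applying Lemma IV.2 shows that the class is unlearnable.

## VIII. Conclusion

A time-independent generalization bound requires finitely many unstable factors. When the readout is unknown, it also requires finite gain modulo a fixed finite-dimensional space. This establishes the conjecture of [1] and gives an exact criterion for hyperbolic classes with unknown readout or scale. For classes with marginal factors the necessary conditions still hold but are not sufficient, and we leave their exact characterization open.

## Appendix A: Proof of Lemma IV.2

We follow the usual no-free-lunch argument [12, Chapter 5]. Prefixing an interval of zero input changes no output, so the shattered experiments can be given a common length $T$. Draw $w$ uniformly among them.

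For (U1), let every label equal $b$. Given the sample, choose $\beta_i=0$ on the observed experiments and $\beta_i=1$ on the others. The corresponding member has empirical risk $0$ and true risk at least $1-N/k$.

For (U2), choose $\beta$ uniformly and label $w_i$ by $b+\beta_i$. A fresh experiment is absent from the sample with probability at least $1-N/k$, and its label is then independent of the sample. Every prediction $\hat y$ satisfies $\ell(\hat y,b)+\ell(\hat y,b+1)\ge1$. The expected risk, averaged over $\beta$, is therefore at least $(1-N/k)/2$. Some fixed $\beta$ gives at least this value.

For the last statement, index $2^k$ of the $r$ members by $\beta\in\{0,1\}^k$. Choose $w_i$ so that member $\beta$ has output $b+\beta_i$ for every $\beta$. ∎

## Appendix B: Proof of Lemma IV.3

Let $[\,\cdot\,]$ denote truncation to $[-M-1,M+1]$. For $f_1\in\mathcal F_1$ and $f_2\in\mathcal F_2$,

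$$
\ell\big(f_1(w)+f_2(w),y\big)=\min\big\{1,\ \big|[f_1(w)-y]+f_2(w)\big|\big\},
$$

because both sides equal 1 whenever the truncation is active.

The functions $(w,y)\mapsto[f_1(w)-y]$ are bounded by $M+1$ and have pseudo-dimension at most $k$. By [13], their empirical $L^2$ covering number at radius $(M+1)\eta$ is at most $(K_1/\eta)^{2k}$ for $0<\eta\le1$, where $K_1$ is an absolute constant. Dudley's entropy integral bounds their Rademacher complexity by a constant multiple of $(M+1)\sqrt{k/N}$.

Rademacher complexity is subadditive over sums of classes, and $t\mapsto\min\{1,|t|\}$ is 1-Lipschitz. Symmetrization and contraction [12, Lemmas 26.2 and 26.9] give the claim. ∎
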